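# A Short Proof of the Zi–Ma–Du Strong Convergence Theorem for Generalized Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zi, Ma and Du proved that a Halpern-type algorithm for the generalized split feasibility problem converges strongly in 2-uniformly convex and 2-uniformly smooth Banach spaces with smoothness constant $k\le 1/\sqrt2$. We give a short proof of their theorem, with the same hypotheses and conclusion. It examines only the steps at which the squared error fails to contract by the factor $1-\alpha_n$, where $\alpha_n$ is the weight of the anchor. It needs no preliminary boundedness argument, no division into monotone and non-monotone cases, and neither Xu's nor Maingé's lemma. The bound on $k$ forces the spaces to be Hilbert spaces, but the method does not depend on this. It also works when the first space is 2-uniformly convex and uniformly smooth and the second is smooth, for demiclosed demimetric mappings and a suitably restricted step size.

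**Keywords:** strong convergence; generalized split feasibility problem; Halpern iteration; maximal monotone operator; split common fixed point problem

**MSC:** 47H09; 47J25

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces. Given closed convex sets $C\subset E_1$ and $Q\subset E_2$, the split feasibility problem, which goes back to Censor and Elfving [1] in finite dimensions, reads

$$\text{(SFP)}\qquad \text{find } z\in C \text{ with } Az\in Q .$$

Takahashi, Xu and Yao [2] replaced $C$ by the zero set of a maximal monotone operator $B$, and $Q$ by the fixed point set $F(T)$ of a mapping $T$:

$$\text{(GSFP)}\qquad \text{find a point of } \Omega:=\{z\in B^{-1}0: Az\in F(T)\}.$$

Weak convergence theorems for (GSFP) appear in [2] for Hilbert spaces and in [3] for Banach spaces. In 2020, Zi, Ma and Du [4] obtained strong convergence by adding an anchor with weights $\alpha_n$, in the manner of Halpern [5]. Their main result is Theorem 1 below.

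The proof in [4] follows the standard plan for such results. One first shows that the iterates are bounded. If the squared errors $a_n$ eventually decrease, one runs a weak compactness argument and applies Xu's lemma on recursive inequalities [6]. Otherwise, one selects indices by Maingé's lemma [7] and runs the compactness argument again.

This work can be packaged in several ways. Aoyama, Kimura and Kohsaka [8, Theorem 4.1] carry it out for general strongly relatively nonexpansive sequences, and Kraikaew and Saejung [9] reduce split problems to fixed point theorems of that kind. Saejung and Yotkaew [10] and He and Yang [11] move the two cases into a lemma on real sequences. In $\mathbb R^n$, Barros, Behling, Guigues and Santos [12, Lemma 3.1] use another scalar lemma, proved by separate arguments for the lower and the upper limit.

Our purpose is to remove this apparatus. We look at the indices where

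$$a_{n+1}>\max\{\varepsilon,(1-\alpha_n)a_n\}.$$

At these indices a single inequality bounds the iterates, makes the residuals small, and yields a contradiction if there are infinitely many of them. Convergence follows at once.

Two ingredients are known, and we prove them for completeness. That a bound on the smoothness constant like the one in [4] leads back to Hilbert space was pointed out by Chidume [13], who discussed the spaces $\ell^p$ in connection with a related paper. The descent estimate (6) is standard; see [4,14]. The proof of Theorem 1 is contained in Sections 2 and 3. Section 4 gives further uses of the argument.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a smooth Banach space $E$, let $J:E\to E^*$ be the normalized duality mapping, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and put

$$\psi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

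Suppose that $E$ is also strictly convex and reflexive. The generalized projection $p=\Pi_Cu$ of $u$ onto a nonempty closed convex set $C$ is the minimizer of $\psi(\cdot,u)$ on $C$ [15]. The first-order condition for this minimum is

$$\langle z-p,Ju-Jp\rangle\le0\qquad\text{for all } z\in C. \tag{1}$$

If $B\subset E\times E^*$ is maximal monotone and $r>0$, the resolvent $Q_r^B=(J+rB)^{-1}J$ is single-valued and defined on all of $E$ [16]. By the definition of maximality,

$$B^{-1}0=\{z:\ \langle x-z,x^*\rangle\ge0\ \text{ for all }(x,x^*)\in B\}. \tag{2}$$

A 2-uniformly smooth space has *smoothness constant* $k$ if

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2\qquad\text{for all }x,y. \tag{3}$$

This inequality comes from [17], and $k$ is the constant used in [4, Lemma 5 and estimates (2), (3)].

**Definition 1.** A mapping $T:E\to E$ is

- (i) *$\tau$-quasi-strictly pseudocontractive* if $F(T)\neq\emptyset$ and $\|Tx-q\|^2\le\|x-q\|^2+\tau\|x-Tx\|^2$ for all $x\in E$ and $q\in F(T)$;
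- (ii) *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 1** (cf. [13]). *If (3) holds with $0<k\le1/\sqrt2$, then $E$ is a Hilbert space.*

**Proof.** Adding (3) for $y$ and $-y$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this to the pair $x+y$, $x-y$ gives the reverse inequality. So the parallelogram law holds, and the norm comes from an inner product [18]. $\square$

In a Hilbert space we identify $E^*$ with $E$, so that $J=I$ and $\Pi_C$ is the metric projection. There, a $\tau$-quasi-strictly pseudocontractive mapping with $\tau<1$ satisfies

$$F(T)=\{q:\ 2\langle x-q,x-Tx\rangle\ge(1-\tau)\|x-Tx\|^2\ \text{ for all }x\}. \tag{4}$$

For "$\subset$", expand $\|(x-q)-(x-Tx)\|^2$ in Definition 1(i). For "$\supset$", take $x=q$.

## 3. Main Results

**Theorem 1** ([4, Theorem 1]). *Let $E_1,E_2$ be real Banach spaces, 2-uniformly convex and 2-uniformly smooth with smoothness constant $0<k\le1/\sqrt2$, and let $J_1,J_2$ be their duality mappings. Let $B\subset E_1\times E_1^*$ be maximal monotone, let $r>0$, and let $A:E_1\to E_2$ be bounded and linear. Let $T:E_2\to E_2$ be $\tau$-quasi-strictly pseudocontractive and demiclosed at zero. Given $u,b_1\in E_1$, define*

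$$\begin{cases} e_n=J_1^{-1}\big(J_1b_n-\gamma A^*J_2(I-T)Ab_n\big),\\[2pt] b_{n+1}=J_1^{-1}\big(\alpha_nJ_1u+(1-\alpha_n)J_1Q_r^Be_n\big),\end{cases} \tag{5}$$

*where*

- *(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(ii) $\gamma>0$ and $\gamma\|A\|^2<1-\tau$.*

*If $\Omega\ne\emptyset$, then $b_n\to\Pi_\Omega u$.*

**Proof.** By Lemma 1, both spaces are Hilbert spaces, so $J_1$ and $J_2$ are identities. By (2) and (4), $\Omega$ is closed and convex. Put

$$p=\Pi_\Omega u,\qquad a_n=\|b_n-p\|^2,\qquad w_n=(I-T)Ab_n,\qquad y_n=Q_r^Be_n,$$

and $c=\gamma(1-\tau-\gamma\|A\|^2)>0$.

*The one-step estimate.* By (4),

$$\|e_n-p\|^2=a_n-2\gamma\langle Ab_n-Ap,w_n\rangle+\gamma^2\|A^*w_n\|^2\le a_n-c\|w_n\|^2 .$$

Since $(e_n-y_n)/r\in By_n$, (2) gives $\langle y_n-p,e_n-y_n\rangle\ge0$. Hence

$$\|y_n-p\|^2\le\|e_n-p\|^2-\|e_n-y_n\|^2\le a_n-d_n,\qquad d_n:=c\|w_n\|^2+\|e_n-y_n\|^2. \tag{6}$$

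Take squared norms in $(b_{n+1}-p)-\alpha_n(u-p)=(1-\alpha_n)(y_n-p)$ and drop the term $\alpha_n^2\|u-p\|^2$. This gives

$$a_{n+1}-2\alpha_n\langle b_{n+1}-p,u-p\rangle\le(1-\alpha_n)^2(a_n-d_n). \tag{7}$$

*The steps that do not contract.* Fix $\varepsilon>0$. We claim that

$$N=\big\{n:\ a_{n+1}>\max\{\varepsilon,(1-\alpha_n)a_n\}\big\}$$

is finite. For $n\in N$ we have $(1-\alpha_n)^2a_n\le(1-\alpha_n)a_{n+1}$. Inserting this in (7) and dividing by $\alpha_n$, we get

$$\|b_{n+1}-p\|^2+\frac{(1-\alpha_n)^2}{\alpha_n}\,d_n\le2\langle b_{n+1}-p,u-p\rangle\qquad(n\in N). \tag{8}$$

In particular $\|b_{n+1}-p\|\le2\|u-p\|$ for $n\in N$, so the right side of (8) is bounded.

Suppose that $N$ is infinite, and let $n\to\infty$ along a subsequence of $N$ on which $b_{n+1}\rightharpoonup z$ for some $z$. Since $\alpha_n\to0$, (8) gives $d_n\to0$, that is, $w_n\to0$ and $e_n-y_n\to0$. Therefore

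$$y_n=\frac{b_{n+1}-\alpha_nu}{1-\alpha_n}\rightharpoonup z,\qquad b_n=y_n+(e_n-y_n)+\gamma A^*w_n\rightharpoonup z .$$

Thus $Ab_n\rightharpoonup Az$, and $Az\in F(T)$ by demiclosedness. For every $(x,x^*)\in B$, monotonicity gives

$$0\le\big\langle x-y_n,\;x^*-(e_n-y_n)/r\big\rangle\to\langle x-z,x^*\rangle,$$

so $z\in B^{-1}0$ by (2). Hence $z\in\Omega$. Now (8) and (1) give $\varepsilon\le2\langle z-p,u-p\rangle\le0$. This contradiction proves the claim.

*Conclusion.* Choose $m$ larger than every element of $N$. Then $a_{n+1}\le\max\{\varepsilon,(1-\alpha_n)a_n\}$ for all $n\ge m$, and so

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_m\prod_{j=m}^n(1-\alpha_j)\Big\}\qquad(n\ge m). \tag{9}$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. Hence $a_n\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $b_n\to p$. $\square$

**Remark 1.**

- (a) Cancelling the error terms at well-chosen indices and then dividing by $\alpha_n$ is an idea from Maingé's method [7]; see also [8, Lemma 4.4] and Case 2 in [4]. There the indices satisfy $a_{n+1}\ge a_n$. At the other indices the error is only known to decrease, so a second argument is needed to show that it tends to zero. The change made here is to lower the threshold from $a_n$ to $(1-\alpha_n)a_n$ while keeping the *square* $(1-\alpha_n)^2$ in (7). One factor $1-\alpha_n$ pays for the lower threshold, and the other produces the first term of (8). The remaining indices then need only the product in (9), familiar from the proof of Xu's lemma.
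- (b) The saving does not come from Lemma 1 alone. Even in Hilbert space, and with (6) in hand, the route through [10] or [11] needs a boundedness induction, a weak compactness argument, and a scalar lemma whose proof contains the two cases. Of these three parts, only the compactness argument remains above.
- (c) Estimate (2) of [4] applies inequality (3) in $E_1^*$. Imposing the hypothesis on $E_1^*$ instead of $E_1$ changes nothing: Lemma 1 then makes $E_1^*$, and hence $E_1$, a Hilbert space.

## 4. Some Applications

We apply the same argument in two other settings. Nothing in this section is needed for Theorem 1.

### (I) Split common fixed point problem

In a Hilbert space, a mapping $S$ is *strongly relatively nonexpansive* if it is $0$-quasi-strictly pseudocontractive and demiclosed at zero, and if $x_n-Sx_n\to0$ whenever $\{x_n\}$ is bounded and $\|x_n-q\|^2-\|Sx_n-q\|^2\to0$ for some $q\in F(S)$.

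**Theorem 2** ([4, Theorem 3]). *Theorem 1 remains true if $Q_r^B$ is replaced by a strongly relatively nonexpansive mapping $S:E_1\to E_1$, and $B^{-1}0$ is replaced by $F(S)$ in the definition of $\Omega$.*

**Proof.** The set $F(S)$ is closed and convex by (4). Put $y_n=Se_n$ and

$$d_n=c\|w_n\|^2+\big(\|e_n-p\|^2-\|y_n-p\|^2\big).$$

Both summands are nonnegative and $\|y_n-p\|^2\le a_n-d_n$, so (7) and (8) hold. Along the chosen subsequence of $N$ we again have $y_n\rightharpoonup z$ and $d_n\to0$. Hence $\{e_n\}$ is bounded along it, and $e_n-y_n\to0$ by the assumption on $S$. So $e_n\rightharpoonup z$, and $z\in F(S)$ by demiclosedness. The rest of the proof is unchanged. $\square$

### (II) The problem (GSFP) outside Hilbert spaces

If $E_1$ is smooth and 2-uniformly convex, there is $\mu>0$ such that

$$\psi(x,y)\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in E_1; \tag{10}$$

see [17]. In Takahashi's terminology, a mapping $T$ on a smooth space $E_2$ is *$\tau$-demimetric*, where $\tau<1$, if $F(T)\ne\emptyset$ and

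$$2\langle x-q,J_2(x-Tx)\rangle\ge(1-\tau)\|x-Tx\|^2\qquad\text{for all }x\in E_2,\ q\in F(T). \tag{11}$$

In Hilbert spaces one can take $\mu=1$, and (11) is the inequality in (4). So the next theorem contains Theorem 1, and it also allows $E_1=L^s$ for $1<s<2$. Results of this type are known [19,20]. We include it to show that the method needs no inner product.

**Theorem 3.** *Let $E_1$ be a 2-uniformly convex and uniformly smooth real Banach space, with $\mu$ as in (10), and let $E_2$ be a smooth real Banach space. Let $A,B,r,u,b_1$ and $\{\alpha_n\}$ be as in Theorem 1, and let $T:E_2\to E_2$ be $\tau$-demimetric and demiclosed at zero. If $\gamma>0$, $\gamma\|A\|^2<\mu(1-\tau)$ and $\Omega\neq\emptyset$, then the sequence $\{b_n\}$ defined by (5) converges strongly to $\Pi_\Omega u$.*

**Proof.** As in (4), inequality (11) characterizes the points $q\in F(T)$. Together with (2), this shows that $\Omega$ is closed and convex. Define $p,w_n,y_n$ as in the proof of Theorem 1, and put $a_n=\psi(p,b_n)$. The definition of $\psi$ gives

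$$\psi(p,x)+\psi(x,y)=\psi(p,y)+2\langle x-p,J_1x-J_1y\rangle . \tag{12}$$

Take $(x,y)=(e_n,b_n)$ and write $t_n=\|e_n-b_n\|$. By (10) and (11),

$$\psi(p,e_n)\le a_n-\big(\mu t_n^2-2\gamma\|A\|\,t_n\|w_n\|+\gamma(1-\tau)\|w_n\|^2\big)\le a_n-c\,(t_n^2+\|w_n\|^2)$$

for a constant $c>0$, because the condition on $\gamma$ makes the quadratic form positive definite. Next take $(x,y)=(y_n,e_n)$. Since $(J_1e_n-J_1y_n)/r\in By_n$, the last term of (12) is nonpositive. Thus

$$\psi(p,y_n)\le a_n-d_n,\qquad d_n:=c\,(t_n^2+\|w_n\|^2)+\mu\|e_n-y_n\|^2 .$$

Finally take $x=b_{n+1}$, and add the cases $y=p$ and $y=y_n$ with weights $\alpha_n$ and $1-\alpha_n$:

$$a_{n+1}+\alpha_n\psi(b_{n+1},p)+(1-\alpha_n)\psi(b_{n+1},y_n)=(1-\alpha_n)\psi(p,y_n)+2\alpha_n\langle b_{n+1}-p,J_1u-J_1p\rangle .$$

Fix $\varepsilon>0$ and define $N$ as before. For $n\in N$ we obtain

$$\mu\|b_{n+1}-p\|^2+\frac{1-\alpha_n}{\alpha_n}\big(d_n+\mu\|b_{n+1}-y_n\|^2\big)\le2\langle b_{n+1}-p,J_1u-J_1p\rangle . \tag{13}$$

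Suppose that $N$ is infinite. By (13), $b_{n+1}$ is bounded for $n\in N$. Pass to a subsequence of $N$ on which $b_{n+1}\rightharpoonup z$. By (13) again, $w_n$, $b_n-e_n$, $e_n-y_n$ and $y_n-b_{n+1}$ all tend to $0$. Also $J_1e_n-J_1y_n\to0$, since the duality mapping of a uniformly smooth space is uniformly continuous on bounded sets. Demiclosedness and (2) give $z\in\Omega$, as in Theorem 1.

Now (13) and (1) give $b_{n+1}\to p$ along the subsequence. Hence $a_{n+1}\to0$ along it, which contradicts $a_{n+1}>\varepsilon$. So $N$ is finite and (9) holds. Therefore $a_n\to0$, and $b_n\to p$ by (10). $\square$

Outside Hilbert spaces, some change in the step size condition is necessary.

**Example 1.** *Theorem 1 becomes false if $1/\sqrt2$ is replaced by any larger number.* For $1<\kappa<2$ let

$$h(s,t)=\tfrac12\,(s^4+2\kappa s^2t^2+t^4)^{1/2}.$$

As $\kappa\downarrow1$, the Hessian of $h$ tends to the identity uniformly on $\mathbb R^2\setminus\{0\}$, since it is homogeneous of degree zero. So, given $\delta\in(0,1)$, its eigenvalues lie in $[1-\delta,1+\delta]$ when $\kappa$ is close to $1$. Then $\sqrt{2h}$ is a norm. Let $E_1$ be $\mathbb R^2$ with the dual norm. By convex duality, $E_1$ is 2-uniformly convex and 2-uniformly smooth, (3) holds with $2k^2=1/(1-\delta)$, and $J_1^{-1}=\nabla h$.

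Take $E_2=\mathbb R$, $A(x_1,x_2)=x_1$, $T=-I$, $\tau=0$, $B=0$ and $1/\kappa<\gamma<1$. Since $\|A\|=1$, condition (ii) holds. Let $u=(0,1)$, so that $u\in\Omega$ and $J_1u=(0,1)$. Choose $b_1$ with $J_1b_1=(1,1)$. Then (5) gives $J_1b_n=(s_n,1)$, where

$$s_{n+1}=(1-\alpha_n)\big(1-2\gamma\,\theta(s_n)\big)s_n,\qquad \theta(s)=\frac{s^2+\kappa}{(s^4+2\kappa s^2+1)^{1/2}}\ge1 .$$

As $2\gamma>1$, no $s_n$ vanishes. If $s_n\to0$, then $|s_{n+1}/s_n|\to2\gamma\kappa-1>1$, which is impossible. Hence $\{b_n\}$ does not converge to $u=\Pi_\Omega u$.

## 5. Conclusions

The theorem of Zi, Ma and Du follows, with its hypotheses unchanged, from the descent estimate (6) and one weak compactness argument applied to inequality (8). The same argument proves their split common fixed point theorem. Their bound on the smoothness constant confines both results to Hilbert spaces, and it cannot be relaxed in Theorem 1 while the other hypotheses are kept. Under the demimetric and step size conditions of Theorem 3, the method extends to a 2-uniformly convex and uniformly smooth first space and a smooth second space.

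## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Takahashi, W.; Xu, H.K.; Yao, J.C. Iterative methods for generalized split feasibility problems in Hilbert spaces. *Set-Valued Var. Anal.* **2015**, *23*, 205–221.
3. Ansari, Q.H.; Rehan, A. Iterative methods for generalized split feasibility problems in Banach spaces. *Carpathian J. Math.* **2017**, *33*, 9–26.
4. Zi, X.; Ma, Z.; Du, W.-S. Strong convergence theorems for generalized split feasibility problems in Banach spaces. *Mathematics* **2020**, *8*, 892.
5. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, *73*, 957–961.
6. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
7. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
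8. Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *J. Nonlinear Anal. Optim.* **2012**, *3*, 67–77; arXiv:1202.1628.
9. Kraikaew, R.; Saejung, S. On split common fixed point problems. *J. Math. Anal. Appl.* **2014**, *415*, 513–524.
10. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
11. He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013**, *2013*, 942315.
12. Barros, P.; Behling, R.; Guigues, V.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
13. Chidume, C.E. Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces". *J. Inequal. Appl.* **2021**, *2021*, 47.
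14. Moudafi, A. The split common fixed-point problem for demicontractive mappings. *Inverse Probl.* **2010**, *26*, 055007.
15. Alber, Y.I. Metric and generalized projection operators in Banach spaces: Properties and applications. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*; Kartsatos, A.G., Ed.; Marcel Dekker: New York, NY, USA, 1996; pp. 15–50.
16. Rockafellar, R.T. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **1970**, *149*, 75–88.
17. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
18. Jordan, P.; von Neumann, J. On inner products in linear, metric spaces. *Ann. of Math.* **1935**, *36*, 719–723.
19. Takahashi, W. A strong convergence theorem for solving the split common fixed point problem in two Banach spaces and applications. *Linear Nonlinear Anal.* **2020**, *6*, 473–495.
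20. Nakajo, K. On strong convergence for the split common null point problem in two Banach spaces. *J. Convex Anal.* **2025**, *32*, 1023–1044.
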